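# Locating Random Faults in Read-Once Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the components of a read-once formula fail at random, how many blackbox probes does it take to find every failure? We answer this question for formulas of two-input AND and OR gates, with negations, in which each gate and input is permanently complemented independently with probability $p$. With no restriction on the faults, every such formula on $n$ inputs needs $\Omega(2^n)$ probes. For $p=1/2$, where all fault patterns are equally likely, we show that the hardest formula needs

$$\exp\!\Big(e^{\pi\sqrt{(\log_2 n)/6}}\cdot(\log n)^{\pm O(1)}\Big)$$

probes. The upper bound holds for every topology, and the complete binary tree attains it. For fixed $0<p<1/2$, the logarithm of the number of probes for the hardest formula is $n^{1-\Theta(p)}$ when $p$ is near $0$, and $n^{\Theta(\sqrt{1/2-p})}$ when $p$ is near $1/2$. In contrast, the complete NAND tree can be diagnosed with polynomially many probes at every fixed, known rate $0<p<1/2$, and at no rate $1/2\le p<1$. The bound for $p=1/2$ fails once three-input AND gates are allowed.

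**Key Words and Phrases:** Fault diagnosis, read-once formulas, average-case complexity, membership queries

## 1 INTRODUCTION

Since von Neumann [11], the standard assumption about unreliable gates has been that they fail independently with some probability $p$. That tradition asks how to compute despite the failures. Kannan and Tian [7] asked how to find them. In their problem we hold the *blueprint* of a read-once formula and may probe an *implementation* in which some nodes complement their outputs. They locate all faults in polynomial time if the implementation is *polynomially balanced*, meaning that every gate takes each value on an inverse polynomial fraction of the inputs. They also show that logarithmically many faults can force superpolynomially many probes.

Their faults are placed by an adversary, and their balance condition is a promise about the unknown implementation. Here we keep their permanent faults but place them at random, and we make no promise. Are the hard implementations of a blueprint exceptional, or are they typical?

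For two-input gates the answer lies in between. Write $\log$ for $\log_2$, and put

$$\zeta=\pi^2/6,\qquad L(n)=e^{\sqrt{\zeta\log n}}.$$

We prove the following.

- For **every** blueprint with $n$ inputs, all but a vanishing fraction of the implementations can be diagnosed with $\exp(O(L(n)\log^3 n))$ probes. On the complete binary tree, $\exp(\Omega(L(n)/\log^2 n))$ probes are necessary. This cost exceeds every quasi-polynomial, yet is less than $\exp(n^\gamma)$ for every $\gamma>0$.
- On the worst blueprint, fewer faults are harder to find. At a fixed rate $0<p<1/2$ the cost is stretched exponential. We determine the order in which its exponent approaches $1$ as $p\to0$, and approaches $0$ as $p\to1/2$.
- The complete NAND tree has a phase transition. For fixed $0<p<1$, its cost is polynomial if $p<1/2$, intermediate as above if $p=1/2$, and at least stretched exponential if $p>1/2$.

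The first upper bound also has a learning consequence. Exact learning of non-monotone read-once formulas from membership queries alone takes exponentially many queries in the worst case [1]. We show that $\exp(O(L(n)\log^3n))$ queries suffice with high probability on any unknown binary tree, with any unknown literals at its leaves, if the gates are labeled AND or OR by fair coins.

The closest earlier work is probabilistic. Pemantle and Ward [10] studied the acceptance probability of a complete binary tree with random AND/OR labels and showed that it concentrates near $0$ and $1$. On a logarithmic scale, AND adds and OR roughly takes a minimum, which leads to Pemantle's min-plus tree. Auffinger and Cable [2] proved that the logarithm of the root value of this tree at height $t$, divided by $\sqrt{\pi^2t/3}$, converges to a Beta$(2,1)$ law. Chen, Derrida, Duquesne, and Shi [4] found a square-root law for its growth exponent just above criticality. Morfe [9] and Chen, Duquesne, and Shi [5] treat general homogeneous recursions. For formulas with repeated variables, Broutin and Mailler [3] study general tree shapes over a fixed set of variables. Lindenstrauss and Talagrand, as reported in [8, Section 1], found a threshold on the scale $\exp(\sqrt t)$ for the number of variables at which a random complete AND/OR tree stops being constant.

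From [2] we borrow the method of comparison with explicit distributions, the integral that produces $\pi^2/6$, and the parabolic profile used in Lemma 4.2. However, the limit theorems in [2, 4, 5, 9] concern the root of a complete tree, where siblings are identically distributed. Diagnosis depends on the worst node of an arbitrary tree. Our main tool, Lemma 3.2, is a tail bound that holds for every tree shape, survives a union bound over all nodes, and retains the sharp constant. To our knowledge, no such bound was known, and diagnosis under random faults has not been studied in this model.

## 2 PRELIMINARIES

A blueprint is a rooted binary tree with $n$ leaves, which carry distinct variables. Each gate is one of the eight functions obtained from two-input AND by negating inputs or the output. These include OR, NAND, and NOR, and they are exactly the two-input gates that are identifiable in the sense of [7]. A *node* is a gate or a leaf, and $n_v$ is the number of leaves under node $v$.

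By absorbing the input negations of each gate into its children, we can describe such a formula by one *sign* $\sigma_v\in\{0,1\}$ per node:

$$f_v=\sigma_v\oplus x_v\ \text{ at a leaf},\qquad f_v=\sigma_v\oplus(f_{v_1}\wedge f_{v_2})\ \text{ at a gate with children }v_1,v_2.$$

A fault at $v$ flips $\sigma_v$. From now on $\sigma_v$ and $f_v$ refer to the implementation. A *probe* evaluates the root on an input of our choice, and *diagnosis* means recovering every sign. Setting all gate signs to $0$ yields all $2^n$ point functions, so every blueprint needs $\Omega(2^n)$ probes in the worst case.

At *fault rate* $p$, each node is faulty independently with probability $p$. The faults are drawn once and do not change between probes. Algorithms know the blueprint and $p$, and may be adaptive and randomized. "With high probability" means with probability $1-o(1)$ over the faults and the algorithm's coins, as $n\to\infty$ with $p$ fixed. The *AND tree* and *NAND tree* are the complete binary blueprints built from those gates.

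Our main result is the following pair of bounds.

**Theorem 2.1.** *At fault rate $1/2$, every blueprint can be diagnosed with probability $1-O(n^{-2})$ using $\exp(O(L(n)\log^3n))$ probes.*

**Theorem 2.2.** *There is a constant $c>0$ with the following property. Suppose the subtree at some node of the blueprint is complete of height $\lfloor\log n\rfloor$. At fault rate $1/2$, any algorithm making at most $\exp(cL(n)/\log^2n)$ probes succeeds with probability $o(1)$.*

In the next three theorems, $p=1/2-\varepsilon$ is fixed, with $0<p<1/2$. The constants $C,c>0$ are absolute.

**Theorem 2.3.** *Every blueprint can be diagnosed with high probability using $\exp\big(n^{\min\{1-p/3,\ C\sqrt\varepsilon\}}\big)$ probes.*

**Theorem 2.4.** *On the AND tree, any algorithm making at most $\exp\big(n^{\max\{1-2p,\ c\sqrt\varepsilon\}}\big)$ probes succeeds with probability $o(1)$.*

**Theorem 2.5.** *The NAND tree can be diagnosed with high probability using $n^{O_p(1)}$ probes.*

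Up to complementing all inputs, the NAND tree at rate $p$ is the AND tree at rate $1-p$. The phase transition follows.

**Corollary 2.6.** *For fixed $0<p<1$, the number of probes needed to diagnose the NAND tree with high probability is polynomial if $p<1/2$, is $\exp\big(L(n)(\log n)^{\pm O(1)}\big)$ if $p=1/2$, and is at least $\exp(n^{2p-1})$ if $p>1/2$.*

Section 3 proves the upper bounds. Section 4 proves the lower bounds and shows that Theorem 2.1 fails for fan-in three. Section 5 turns to learning.

## 3 DIAGNOSIS OF RANDOM FAULTS

Following [7], the *balance* of an implementation under an input distribution is $\min_{v,b}\Pr_x[f_v(x)=b]$. We take the minimum over all nodes, including leaves. The next lemma is a two-input version of the diagnosis procedure in [7]. Say that a set $S$ of inputs *toggles* the implementation if every node takes both values on $S$.

**Lemma 3.1.** *If the implementation has balance at least $\beta$ under a known distribution, it can be diagnosed with probability at least $1-4/n^2$ using $O(n\log n/\beta)$ probes.*

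*Proof.* Draw a set $S$ of $\lceil3\ln n/\beta\rceil$ inputs. By a union bound, $S$ toggles the implementation with probability at least $1-4/n^2$. Assume that it does.

We work downward from the root, maintaining the ability to evaluate $f_v$ with one probe. At a leaf, one evaluation reveals $\sigma_v$. At a gate, evaluate $f_v$ on $S$ to find two points with different values. Exactly one of them, say $(a_1,a_2)$, has $f_{v_1}(a_1)=f_{v_2}(a_2)=1$. It is the one for which both $f_v(\cdot,a_2)$ and $f_v(a_1,\cdot)$ are nonconstant on $S$, so $4|S|$ further probes identify it. Then

$$\sigma_v=1\oplus f_v(a_1,a_2),\qquad f_{v_1}=\sigma_v\oplus f_v(\cdot,a_2),\qquad f_{v_2}=\sigma_v\oplus f_v(a_1,\cdot),$$

and we recurse on both children. □

Apart from sampling, the running time is the number of probes times a polynomial in $n$. It remains to bound the balance.

### 3.1 The Balance of an Arbitrary Topology

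For uniform $x$, let $Y_v^b=-\ln\Pr_x[f_v(x)=b]$. This is a function of the signs. At a gate,

$$Y_v^b=Y_{v_1}^1+Y_{v_2}^1\ \text{ if }\sigma_v\ne b,\qquad Y_v^b\le\min(Y_{v_1}^0,Y_{v_2}^0)\ \text{ if }\sigma_v=b.\tag{1}$$

We compare $Y_v^b$ with a variable whose logarithm, apart from one atom, is spread out with density at most $s$. A sum and a minimum then nearly cancel, except when the two children have comparable values. This exception moves the distribution by about $\zeta s/2$ on the logarithmic scale. Growth in subtree size pays for the movement, however unevenly the leaves are split.

**Lemma 3.2.** *Let $0<s\le1/4$ and $0\le\varepsilon\le s$. Put $\delta_0=\zeta s+4s^2$ and $\delta=\delta_0+12\varepsilon/s$, and assume $10\delta^2\le\delta_0$. Define*

$$\lambda(m)=s^{-2}\exp\Big(\frac1{2s}+3+\frac\delta2\log m\Big),\qquad H_\lambda(y)=s\int_y^\infty e^{-\sqrt{u/\lambda}}\,\frac{du}u .$$

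*On any binary tree, let the signs be independent, each equal to $1$ with a probability in $[1/2-\varepsilon,1/2+\varepsilon]$. Then for every node $v$, bit $b$, and $y\ge1$,*

$$\Pr[Y_v^b>y]\le H_{\lambda(n_v)}(y).$$

*Proof.* Given the other signs, at most one value of $\sigma_v$ makes $\Pr_x[f_v=b]<1/2$. Hence $\Pr[Y_v^b>1]\le1/2+\varepsilon$. The function $H_\lambda(y)$ increases in $\lambda$ and decreases in $y$. Using $e^{-r}\ge1-r$ for $u\le\lambda(1)$ gives

$$H_{\lambda(1)}(s^{-2})\ge s\big(\ln(s^2\lambda(1))-2\big)=\tfrac12+s.\tag{2}$$

This proves the claim for $y\le s^{-2}$. It also holds at leaves, where $Y_v^b=\ln2$.

Now let $v$ be a gate whose children satisfy the claim, and let $y>s^{-2}$. Write $\lambda=\lambda(n_v)$, $\lambda_i=\lambda(n_{v_i})$, and $H=H_\lambda(y)$. We may assume $H\le1$.

Take independent $V_1,V_2\ge1$ with $\Pr[V_i>u]=\min\{1,H_{\lambda_i}(u)\}$ for $u\ge1$. Each $V_i$ stochastically dominates both $Y^0_{v_i}$ and $Y^1_{v_i}$. By (1),

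$$\begin{aligned}\Pr[Y_v^b>y]&\le(\tfrac12+\varepsilon)\big(\Pr[V_1+V_2>y]+\Pr[\min(V_1,V_2)>y]\big)\\&=(\tfrac12+\varepsilon)\big(\Pr[V_1>y]+\Pr[V_2>y]+J\big),\end{aligned}\tag{3}$$

where $J=\Pr[\max(V_1,V_2)\le y<V_1+V_2]$. Set

$$z=\sqrt{y/\lambda},\qquad\varphi(t)=\exp(-ze^{t/2}),\qquad I(a)=s\int_0^a\varphi(t)\,dt.$$

Then $I$ is increasing and concave, with $I(0)=0$ and $I(\infty)=H$.

*The gain from size.* Let $a_i=\ln(\lambda/\lambda_i)\ge0$. A change of variables gives $H_{\lambda_i}(y)=H-I(a_i)$. Since $n_v^2\ge4n_{v_1}n_{v_2}$, we have $a_1+a_2\ge\delta$. By concavity, $I(a_1)+I(a_2)\ge I(\delta)$, so

$$\Pr[V_1>y]+\Pr[V_2>y]\le2H-I(\delta).\tag{4}$$

*The loss from addition.* Let $\nu$ be the measure $s\,du/u$ on $(0,\infty)$ plus a unit atom at $1$. By (2), the atom of $V_i$ at $1$ has mass at most $1/2\le e^{-\sqrt{1/\lambda}}$. Since also $\lambda_i\le\lambda$, the law of $V_i$ is bounded, as a measure, by $e^{-\sqrt{u/\lambda}}\nu(du)$.

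On $D=\{(u,u'):\max(u,u')\le y<u+u'\}$, define $\tau=2\ln\big((\sqrt u+\sqrt{u'})/\sqrt y\big)>0$. Let $G(t)$ be the $\nu\times\nu$ measure of the part of $D$ where $\tau\le t$. The product of the two exponential weights is $\varphi(\tau)$, so

$$J\le\int_D\varphi(\tau)\,d(\nu\times\nu)=\int_0^\infty G(t)\,(-\varphi'(t))\,dt.$$

We bound $G$ in two ways, using

$$\int_0^w\frac{-\ln(1-r)}r\,dr=\sum_{j\ge1}\frac{w^j}{j^2}\le\zeta w\qquad(0\le w\le1),$$

with equality at $w=1$. The continuous parts of $\nu$ give $D$ mass $\zeta s^2$. Points with a coordinate at the atom contribute $2s\ln\frac y{y-1}\le4s/y\le4s^3$. Thus $G(t)\le s\delta_0$ for all $t$.

Next consider the part of $D$ where $\min(u,u')\le wy$. Its continuous mass is at most $2\zeta s^2w$. The atom contributes only if $1/y\le w$, and then contributes at most $4sw$. The total is at most $5sw$. On $D$ we have $\max(u,u')>y/2$, and therefore

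$$\tau\ge\ln\Big(1+\frac{2\sqrt{uu'}}y\Big)\ge\frac{\sqrt{uu'}}y\ge\sqrt{\frac{\min(u,u')}{2y}}.$$

Taking $w=2t^2$ gives $G(t)\le10st^2\le(\delta_0/\delta)st$ for $t\le\delta$. Together, the two bounds say that $G(t)\le(\delta_0/\delta)\,s\min(t,\delta)$. Integration by parts yields

$$J\le(\delta_0/\delta)\,I(\delta).\tag{5}$$

*The bias.* Note that $\delta\le1/10$. If $z\le1$, then $\varphi\ge1/3$ on $[0,\delta]$, so $I(\delta)\ge s\delta/3$. If $z\ge1$, then $\varphi(t+\delta)\le e^{-\delta/2}\varphi(t)$ for $t\ge0$, so $I(\delta)\ge(1-e^{-\delta/2})H\ge\delta H/3$. In both cases $I(\delta)\ge s\delta H/3$, and hence

$$(1-\delta_0/\delta)I(\delta)\ge(\delta-\delta_0)sH/3=4\varepsilon H.$$

Substituting (4) and (5) into (3) gives $\Pr[Y_v^b>y]\le(\frac12+\varepsilon)(2-4\varepsilon)H\le H$. □

For $z\ge1$ we have $H_\lambda(z^2\lambda)=2s\int_z^\infty e^{-r}dr/r\le e^{-z}$. Take $z=3\ln n$ and a union bound over $v$ and $b$. Under the hypotheses of the lemma, with probability at least $1-4/n^2$,

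$$\text{the balance under uniform inputs is at least }\exp\big(-9\lambda(n)\ln^2n\big).\tag{6}$$

**Theorem 3.3 (Restatement of Theorem 2.1).** *At rate $1/2$, $\exp(O(L(n)\log^3n))$ probes diagnose any blueprint with probability $1-O(n^{-2})$.*

*Proof.* Take $\varepsilon=0$ and $s=(\zeta\log n)^{-1/2}$. The hypotheses of Lemma 3.2 hold for large $n$, and

$$\frac1{2s}+\frac\delta2\log n=\sqrt{\zeta\log n}+\frac2\zeta .$$

Thus $\lambda(n)=O(L(n)\log n)$. Apply (6) and Lemma 3.1. □

**Theorem 3.4 (Restatement of Theorem 2.3).** *At a fixed rate $p=1/2-\varepsilon\in(0,1/2)$, $\exp(n^{\min\{1-p/3,\,C\sqrt\varepsilon\}})$ probes diagnose any blueprint with high probability.*

*Proof.* Let $C=2000$. If $\sqrt\varepsilon\le1/C$, take $s=\sqrt\varepsilon$. Then $\delta\le14s$ and $10\delta^2\le s\le\delta_0$. Now (6) applies with $\lambda(n)=O_\varepsilon(n^{10.1\sqrt\varepsilon})$, so $\exp(n^{11\sqrt\varepsilon})$ probes suffice for large $n$. For larger $\varepsilon$ we have $C\sqrt\varepsilon>1$. It therefore remains to prove the bound with exponent $1-p/3$.

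Let $\gamma=\log(2-p)\le1-0.72p$. We claim that $\mathbb E Y_v^b\le n_v^\gamma$. This holds at leaves. If the children of $v$ have sizes $n_1\ge n_2$, then (1) and induction give

$$\mathbb EY_v^b\le n_1^\gamma+n_2^\gamma-pn_1^\gamma\le(2-p)(n_v/2)^\gamma=n_v^\gamma .$$

Put $K=\lceil n^{1-0.35p}\rceil$ and $k_v=\lfloor n_v/K\rfloor$. Mark a gate $v$ if $k_v$ exceeds both $k_{v_1}$ and $k_{v_2}$. Since $k_v\ge k_{v_1}+k_{v_2}$, induction shows that the subtree at $v$ has at most $\max(0,2k_v-1)$ marked gates. By Markov's inequality, all marked gates have $Y^0,Y^1\le K$, except with probability $4n^{1+\gamma}/K^2=o(1)$.

A node with $n_v<K$ has $Y_v^b\le K$ automatically. Any other node $v$ has a marked gate $u$ in its subtree with $k_u=k_v$, so $n_v-n_u<K$. Some setting of these $n_v-n_u$ extra inputs makes $f_v$ equal to $f_u$ or its complement. Hence $Y_v^b\le K+K\ln2$. The balance is thus at least $e^{-2K}$, and Lemma 3.1 finishes the proof. □

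### 3.2 A Blueprint That Stays Easy

For the NAND tree we use biased inputs. Sampling at a fixed point of the amplification function is an idea of Goldman, Kearns, and Schapire [6]. Here the fixed point controls only the average over faults, so we must also show that individual nodes stay balanced.

**Theorem 3.5 (Restatement of Theorem 2.5).** *At a fixed rate $p=1/2-\varepsilon\in(0,1/2)$, polynomially many probes diagnose the NAND tree with high probability.*

*Proof.* The equation $q=(1-p)(1-q^2)+pq^2$ has a root $q\in(1/2,1)$. Set each input to $1$ independently with probability $r=1-q^2$. Let $P_t$ be the resulting probability that a node of height $t$ outputs $1$, as a function of the faults. Then $P_0$ is $r$ with probability $1-p$, and $1-r$ otherwise. If $P,P'$ are independent copies of $P_t$, then $P_{t+1}$ is $1-PP'$ with probability $1-p$, and $PP'$ otherwise.

Thus $\mathbb EP_t=q$ for all $t$. The quantity $h_t=\mathbb E[P_t(1-P_t)]\le1/4$ satisfies

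$$h_{t+1}=q^2-(q-h_t)^2=2qh_t-h_t^2 .$$

By induction, $h_t\ge\eta:=\min(h_0,2q-1)>0$.

We first show that no mass escapes to the endpoints. Let

$$a=\lim_{\theta\downarrow0}\sup_t\Pr[P_t<\theta],\qquad b=\lim_{\theta\downarrow0}\sup_t\Pr[P_t>1-\theta].$$

Since $\mathbb E(1-P_t)^2\le1-q-\eta$ and $\mathbb EP_t^2\le q-\eta$, Markov's inequality gives $a+b<1$. If $PP'>1-\theta$, both factors exceed $1-\theta$. If $PP'<\theta$, some factor is below $\sqrt\theta$. The term $t=0$ contributes nothing for small $\theta$, so

$$a\le(1-p)b^2+p(2a-a^2),\qquad b\le(1-p)(2a-a^2)+pb^2 .$$

Adding these gives $(b-a)(1-a-b)\le0$, so $b\le a$. The first inequality then gives $(1-2p)a\le(1-2p)a^2$. Hence $a=b=0$.

Choose $0<\theta\le\min(r,1-r)$ with $\Pr[P_t>1-\theta]\le\varepsilon/8$ for all $t$. Choose $\kappa>0$ with $\theta^{-\kappa}=1+\varepsilon^2/2$. We claim that

$$\mathbb EP_t^{-\kappa}\le1+\varepsilon,\qquad\mathbb E(1-P_t)^{-\kappa}\le1+4\varepsilon .$$

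This holds at $t=0$. If it holds at $t$, then $\mathbb E(PP')^{-\kappa}-1\le2\varepsilon+\varepsilon^2$. Also,

$$(1-PP')^{-\kappa}-1\le\varepsilon^2/2+\mathbf 1[P'>1-\theta]\big((1-P)^{-\kappa}-1\big),$$

and the right side has expectation at most $\varepsilon^2$. At height $t+1$, the two moments therefore exceed $1$ by at most $p(2\varepsilon+\varepsilon^2)+\varepsilon^2\le\varepsilon$ and $2\varepsilon+2\varepsilon^2\le4\varepsilon$, respectively. This proves the claim.

By Markov's inequality and a union bound, the balance is at least $n^{-2/\kappa}$ with probability at least $1-10/n$. Apply Lemma 3.1. □

## 4 LOWER BOUNDS UNDER RANDOM FAULTS

Our lower bounds hold even if the algorithm is told which gates are faulty and only has to find the faulty leaves. Condition on the gate faults, and define

$$m_v^b=\max_x\Pr[f_v(x)=b],$$

where the probability is over the leaf faults.

**Lemma 4.1.** *Let $p\le1/2$. Conditioned on the gate faults, an algorithm making at most $Q$ probes succeeds with probability at most $(Q+1)\min_{v,b}m_v^b$.*

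*Proof.* Fix $v$, $b$, the algorithm's coins, and the leaf faults outside the subtree of $v$. Run the algorithm with $f_v$ replaced by the constant $1-b$. This produces at most $Q$ probes and one answer, none of which depends on the leaf faults under $v$. The real run is identical unless one of these probes makes $f_v=b$, which has probability at most $Qm_v^b$.

The fixed answer is correct with probability at most $(1-p)^{n_v}$. This is at most $m_v^b$, since some $x$ gives $f_v(x)=b$ when no leaf under $v$ is faulty. □

In a complete tree of height $N$, we will examine the nodes of height

$$t_N=N-\lceil2\log N\rceil .$$

There are at least $N^2$ of them, and their subtrees are independent. An event of probability at least $1/N$ in each subtree therefore occurs in at least one of them with high probability.

### 4.1 Uniformly Random Faults

Let $p=1/2$. For a node $v$ whose subtree is complete of height $t$, write $P_t=\Pr_x[f_v(x)=1]$ with $x$ uniform, and $Y_t=-\ln P_t$. Here $P_t$ depends only on the gate faults, and it equals $m_v^1$.

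**Lemma 4.2.** *There is a constant $B>0$ such that, with $k(y)=y+4\ln(1+y)+B$, for all $t\ge1$ and $y\ge0$,*

$$\Pr[Y_t\le e^y]\le\frac12+\frac{k(y)^2}{2\zeta t}.$$

*Proof.* Put $g=k^2/(2\zeta)$, and choose $B$ so that $g(0)=2\exp(e^3)$. The claim is trivial for $t=1$.

The law of $P_t$ is symmetric about $1/2$. The moment $h_t=\mathbb E[P_t(1-P_t)]$ satisfies $h_{t+1}=h_t-h_t^2$ (compare [10]), so $h_t\le1/t$. Markov's inequality gives $\Pr[\exp(-e^3)\le P_t\le1/2]\le g(0)/t$. This proves the claim for $y\le3$.

Assume the claim at height $t$, and let $y>3$ and $w=e^y$. We may assume $g(y)<(t+1)/2$, since otherwise there is nothing to prove at height $t+1$. Let $Y,Y'$ be independent copies of $Y_t$. By symmetry, $Y_{t+1}$ is distributed as a fair choice between $Y+Y'$ and

$$Y\circ Y'=-\ln\big(e^{-Y}+e^{-Y'}-e^{-Y-Y'}\big)\le\min(Y,Y').$$

Both operations are nondecreasing in each argument on $[0,\infty)$.

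Let $V,V'\ge0$ be independent, with

$$\Pr[V\le u]=\Pr[V'\le u]=\min\Big\{1,\ \frac12+\frac{g(\ln\max(u,1))}t\Big\}\qquad(u\ge0).$$

By induction, $Y_t$ stochastically dominates $V$. Hence

$$\Pr[Y_{t+1}\le w]\le\Pr[V\le w]-\tfrac12J+\tfrac12J',\tag{7}$$

where $J=\Pr[\max(V,V')\le w<V+V']$ and $J'=\Pr[V\circ V'\le w<\min(V,V')]$.

Let $\rho=g'/t=kk'/(\zeta t)$, and let $\mu$ be the measure $\rho(\ln u)\,du/u$ on $(1,\infty)$. On this interval, the law of $V$ is $\mu$ restricted to an initial segment, possibly empty. Put

$$\eta=\tfrac12+g(y)/t-\Pr[V\le w]\ge0 .$$

The restriction removes mass at most $\eta$ from $(1,w]$, and $\mu((1,w])\le g(y)/t\le1$. Therefore

$$J\ge(\mu\times\mu)\{\max(u,u')\le w<u+u'\}-2\eta .$$

Substitute $u=we^{-a}$ and $u'=we^{-b}$. The region becomes $R=\{a,b\ge0:e^{-a}+e^{-b}>1\}$, restricted to $a,b<y$. Expanding $-\ln(1-e^{-a})$ as a series shows that $R$ has area $\zeta$ and that

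$$\iint_R(a+b)\,da\,db=2\sum_{j\ge1}j^{-3}\le\tfrac32\zeta .$$

Since $k$ is positive, increasing, and concave, $\rho(y-a)\ge(1-a/y)\rho(y)$ for $0\le a\le y$. Also $(1-a/y)_+(1-b/y)_+\ge1-(a+b)/y$. Thus

$$J\ge\zeta\rho(y)^2\Big(1-\frac3{2y}\Big)-2\eta .$$

The event defining $J'$ implies $(V-w,V'-w)\in R$. The density of $\mu$ decreases beyond $w$, because $k(r)/r$, $k'(r)$, and $re^{-r}$ all decrease for $r\ge1$. So

$$J'\le\zeta\rho(y)^2e^{-2y}\le\zeta\rho(y)^2/(2y).$$

Substitute these estimates into (7). The terms in $\eta$ cancel, and $\zeta\rho^2/2=gk'^2/t^2$, so

$$\Pr[Y_{t+1}\le w]\le\frac12+\frac{g(y)}t-\frac{g(y)}{t^2}\Big(\frac{y+5}{y+1}\Big)^2\Big(1-\frac2y\Big).$$

The product of the last two factors is at least $1$, since $(y+5)^2(y-2)-y(y+1)^2=6y^2+4y-50>0$. Finally, $1/t-1/t^2\le1/(t+1)$. □

**Theorem 4.3 (Restatement of Theorem 2.2).** *At rate $1/2$, if the blueprint has a complete subtree of height $N=\lfloor\log n\rfloor$, then $\exp(cL(n)/\log^2n)$ probes give success probability $o(1)$.*

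*Proof.* Let $t=t_N$. For large $n$, choose $y\ge0$ with $k(y)=\sqrt{\zeta t}-1$. Then

$$y\ge\sqrt{\zeta\log n}-2\ln\log n-O(1),$$

so $e^y\ge2cL(n)/\log^2n$ for an absolute $c>0$. By Lemma 4.2,

$$\Pr[Y_t>e^y]\ge\frac{2\sqrt{\zeta t}-1}{2\zeta t}\ge\frac1N .$$

With high probability, some node of height $t$ thus has $m_v^1\le\exp(-2cL(n)/\log^2n)$. Apply Lemma 4.1. □

### 4.2 Smaller Fault Rates and Larger Gates

When $p<1/2$, low balance alone does not imply hardness, since the blueprint carries information about which probes are useful. We therefore work with $m_v^b$ directly. The square root below parallels the one found in [4] for the min-plus tree.

**Theorem 4.4 (Restatement of Theorem 2.4).** *On the AND tree at a fixed rate $p=1/2-\varepsilon\in(0,1/2)$, $\exp(n^{\max\{1-2p,\,c\sqrt\varepsilon\}})$ probes give success probability $o(1)$.*

*Proof.* Let $n=2^N$. Each sign is $1$ with probability $p$.

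*The exponent $1-2p$.* For a node $v$ of height $t$, let $Z_t$ count the leaves joined to $v$ by a path whose gates, including $v$, are all fault-free. These leaves must all output $1$ when $f_v=1$, so $m_v^1\le(1-p)^{Z_t}$.

The variable $Z_{t+1}$ is a sum of two independent copies of $Z_t$ with probability $1-p$, and is $0$ otherwise. So $\mathbb EZ_t=(2-2p)^t$. The ratio $r_t=\mathbb EZ_t^2/(\mathbb EZ_t)^2$ satisfies $r_{t+1}=(r_t+1)/(2-2p)$ and is bounded. By the Paley–Zygmund inequality, $Z_t\ge\mathbb EZ_t/2$ with probability bounded away from $0$. With high probability, some node of height $t_N$ therefore has

$$-\ln m_v^1\ge n^{\log(2-2p)-o(1)}.$$

Since $\log(2-2p)>1-2p$, Lemma 4.1 gives the first bound. With $c=1/5000$, this also proves the whole theorem for $p<1/4$. Assume from now on that $p\ge1/4$.

*The cost of changing a value.* Let $D_v=f_v(x^*)$ for an independent uniform input $x^*$, and put $X_v=-\ln m_v^{1-D_v}$. At a gate, $X_v$ does not depend on $\sigma_v$. The children's pairs $(D_1,X_1)$ and $(D_2,X_2)$ are independent and identically distributed. Since the children have disjoint inputs,

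$$\begin{aligned}&X_v=X_1+X_2&&\text{if }D_1=D_2=0,\\&X_v\ge X_i&&\text{if only }D_i=0,\\&\min(X_1,X_2)-\ln2\le X_v\le\min(X_1,X_2)&&\text{if }D_1=D_2=1.\end{aligned}\tag{8}$$

We first show that $X_v\to\infty$ in probability as the height $t$ grows. Let $h=m_v^1$ and $\ell=1-m_v^0$. At a leaf, $(\ell,h)=(p,1-p)$. At a gate, $(\ell,h)$ is $(\ell_1\ell_2,h_1h_2)$ if $\sigma_v=0$, and $(1-h_1h_2,1-\ell_1\ell_2)$ otherwise. So $s_t=\mathbb E(h+\ell)$ and $d_t=\mathbb E(h-\ell)$ satisfy

$$s_0=1,\quad d_0=2\varepsilon,\qquad d_{t+1}=s_td_t,\qquad s_{t+1}=1-2\varepsilon+\varepsilon(s_t^2+d_t^2).$$

By induction, $d_t\le2\varepsilon$ and $s_t\le1-\varepsilon+4\varepsilon^3<1$ for $t\ge1$. Hence $d_t\to0$.

Let $\omega_t=\mathbb E[h(1-\ell)]$. The inequality $1-\ell_1\ell_2\le(1-\ell_1)+(1-\ell_2)$ gives $\omega_{t+1}\le(s_t+d_t)\omega_t$, so $\omega_t\to0$. Given the gate faults, $\Pr[D_v=b]\le m_v^b$. Therefore $\mathbb Ee^{-X_v}\le2\omega_t\to0$, as required.

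*Large costs favor the value $0$.* Let $\Lambda_v=\ln(1+X_v)$. At height $t$, put $F_b(y)=\Pr[\Lambda_v>y,\ D_v=b]$ and $F=F_0+F_1$. We claim that

$$F_0-F_1\ge\varepsilon F\qquad(t\ge1).\tag{9}$$

At the leaves, $F_0=F_1$. Suppose $F_0\ge F_1$ at height $t$, so that $F_1\le1/2$. For a parent $v$, let $A_b=\Pr[\Lambda_v>y,\ D_1\wedge D_2=b]$. By (8),

$$A_0\ge2F_0-F_0^2\ge2F_1-F_1^2\ge3F_1^2\ge3A_1 .$$

At the parent, the left side of (9) is $2\varepsilon(A_0-A_1)\ge\varepsilon(A_0+A_1)$. This proves the claim.

*Growth.* Let $v$ have children of height $t\ge1$, and put $\Delta=\mathbb E|\Lambda_1-\Lambda_2|$. Let $W$ be the largest $\Lambda_i$ with $D_i=0$, or $\min(\Lambda_1,\Lambda_2)$ if there is none. Then

$$\Pr[W>y]=2F_0-F_0^2+F_1^2=F+(1-F)(F_0-F_1).$$

Integrating over $y\ge0$ and using (9) gives $\mathbb EW\ge\mathbb E\Lambda_1+\varepsilon\Delta/2$.

By (8), we always have $\Lambda_v\ge W-1/(1+X_v)$. Moreover, $\Lambda_v\ge W+\ln(5/4)>W+1/5$ on the event

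$$E=\{D_1=D_2=0,\ \ X_1,X_2\ge1,\ \ |\Lambda_1-\Lambda_2|\le\ln2\}.$$

To estimate $\Pr[E]$, choose a number $a$ with $\mathbb E|\Lambda_1-a|\le\Delta$. At least half the mass of $\Lambda_1$ lies within $2\Delta$ of $a$. Divide this range into at most $6\Delta+1$ intervals of length at most $\ln2$. By Cauchy–Schwarz, $\Lambda_1$ and $\Lambda_2$ fall in the same interval with probability at least $1/(4(6\Delta+1))$. Also $\Pr[D_i=0\mid X_i]\ge p\ge1/4$, because $X_i$ does not depend on that child's own sign. Since $X\to\infty$ in probability, as $t\to\infty$ we obtain

$$\mathbb E\Lambda_v-\mathbb E\Lambda_1\ge\frac{\varepsilon\Delta}2+\frac1{320(6\Delta+1)}-o(1)\ge\frac{\sqrt\varepsilon}{2240}-o(1).$$

For the last inequality, use the first term if $\Delta\ge\varepsilon^{-1/2}$ and the second otherwise.

Thus $\mathbb E\Lambda_v\ge2c\sqrt\varepsilon\,t$ at every large height $t$. Since $m_v^b\ge2^{-n_v}$, we have $\Lambda_v\le t$ for $t\ge2$. It follows that $\Pr[\Lambda_v\ge c\sqrt\varepsilon\,t]\ge c\sqrt\varepsilon$. With high probability, some node of height $t_N$ has

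$$X_v\ge e^{c\sqrt\varepsilon\,t_N}-1\ge2n^{c\sqrt\varepsilon}.$$

Then $\min_{v,b}m_v^b\le\exp(-2n^{c\sqrt\varepsilon})$, which is a property of the gate faults alone. Lemma 4.1 completes the proof. □

The first part of this argument also shows why Theorem 2.1 needs its restriction on fan-in.

**Proposition 4.5.** *On the complete ternary tree of three-input AND gates, at fault rate $1/2$, any algorithm making at most $\exp(n^{1/3})$ probes succeeds with probability $o(1)$.*

*Proof.* The proof of Lemma 4.1 applies unchanged. Define $Z_t$ and $r_t$ as above. Now $\mathbb EZ_t=(3/2)^t$ and $r_{t+1}=(2r_t+4)/3\le4$. As before, with high probability some node has $-\ln m_v^1\ge n^{\log_3(3/2)-o(1)}$. Finally, $\log_3(3/2)>1/3$. □

## 5 LEARNING WITHOUT THE BLUEPRINT

The bound of Theorem 2.1 persists when the topology is unknown, provided we ask only for an equivalent formula. We use a theorem of Angluin, Hellerstein, and Karpinski [1]: monotone read-once AND/OR formulas can be identified exactly in polynomial time from membership queries alone. The reduction to this case uses walks between assignments, a standard device in that literature.

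**Proposition 5.1.** *Fix any binary tree with $n$ leaves, labeled by literals on distinct variables. Label its gates AND or OR by independent fair coins. A learner that knows only $n$ can output an equivalent formula with probability $1-O(n^{-2})$, using membership queries and time $\exp(O(L(n)\log^3n))$.*

*Proof.* Start with uniform signs in the normal form of Section 2, and push all negations to the leaves. A gate becomes OR exactly when the signs on its path from the root, including its own, have odd parity. These parities are independent fair bits. The function at each node is preserved up to complementation, and balance under uniform inputs does not depend on the polarities of the literals. So (6) applies to the target formula. With probability $1-O(n^{-2})$, a uniform sample $S$ of size $\exp(O(L(n)\log^3n))$ therefore toggles it.

A *witness pair* for variable $i$ consists of two inputs that differ only at $i$ and give different outputs. We maintain a set $T$ of variables, an assignment $a$ to the variables outside $T$, and a witness pair extending $a$ for each $i\in T$. To start, walk one bit at a time between two points of $S$ with different outputs.

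Suppose $T$ omits some variable. In the normal form of the target, consider the maximal nodes $u_1,\dots,u_k$ with no variable of $T$ beneath them. Each has a sibling with a variable of $T$ beneath it. If $f_{u_j}=0$, that variable is irrelevant, so $a$ sets every $f_{u_j}$ to $1$.

Call an assignment outside $T$ *good* if substituting it for $a$ preserves the outputs on all our witness pairs. This can be tested with $2|T|$ queries. It holds exactly when the assignment sets every $f_{u_j}$ to $1$. Since $S$ toggles the formula, some point of $S$ restricts to an assignment that is not good.

Walk from $a$ to that assignment. We find adjacent assignments $a'$, which is good, and $a''$, which is not. Together with one of the existing witness points, they give a witness pair for the variable on which they differ. Add this variable to $T$, substitute $a'$ in the old pairs, and let the new $a$ be the restriction of $a'$.

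After $\mathrm{poly}(n)\,|S|$ queries, every variable has a witness pair, which reveals its polarity. Complementing the negative variables makes the formula monotone, and the algorithm of [1] applies. □

## 6 CONCLUSIONS AND OPEN PROBLEMS

For two-input AND/OR blueprints with uniformly random permanent faults, we have determined the logarithm of the diagnosis cost of the hardest blueprint, up to a factor $O(\log^5n)$. It would be interesting to close this gap, and to characterize the topologies for which the cost is polynomial. For fixed $0<p<1/2$, Theorems 2.3 and 2.4 leave the exact exponent open, and we do not know whether the AND tree is the hardest blueprint.

Proposition 4.5 shows that the choice of gates matters. Which identifiable bases have polynomial, intermediate, or stretched-exponential cost under uniformly random faults? Finally, our lower bounds rely on the faults being permanent. They do not settle the question raised in [7] about gates that misbehave only some of the time.
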